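# Coin Betting and Exact Minimax Regret for Logarithmic Loss in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert ball class, whose experts predict $(1+\langle u,x\rangle)/2$ with $\|u\|,\|x\|\le1$, is a standard test case for sequential probability assignment with side information. Its minimax regret over $T$ rounds has been known to be $\sqrt T$ only up to logarithmic factors.

We prove that it is exactly $T\ln(1+1/\sqrt T)$ for every $T$, and we attain this value with a closed-form betting strategy that takes linear time per round. We then develop betting potentials that give the exact minimax regret of logistic, probit and multiclass softmax regression over a Hilbert ball, for every radius and horizon.

## 1 Introduction

Sequential probability assignment is the following game. In round $t$, an adversary reveals a vector $x_t$ in a real Hilbert space $\mathcal H$, with $\|x_t\|\le1$. A forecaster announces a distribution $p_t$ over labels, and the adversary picks the label $y_t$. The forecaster is compared with experts $p_u(y\mid x)$ through
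$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\ln p_u(y_t\mid x_t)-\sum_{t=1}^T\ln p_t(y_t).$$
The *minimax regret* $\mathcal R_T$ is the smallest bound that a forecaster can guarantee against all adversaries and all $\|u\|\le B$.

For labels $y=\pm1$, we study the experts $p_u(y\mid x)=F(y\langle u,x\rangle)$, where the *link* $F$ satisfies $F(z)+F(-z)=1$. The choice $F(z)=(1+z)/2$ with $B=1$ is the *Hilbert ball class* of Rakhlin and Sridharan [15].

This class resists the usual tools. Its probabilities can vanish, so the gradients of the loss are unbounded. Bounds based on sequential covering numbers stop at $\tilde O(T^{2/3})$ [2], which is the true order for the similar class $|\langle u,x\rangle|$ [19]. The rate $\tilde O(\sqrt T)$ was obtained with a self-concordant barrier [15] and later with square-root entropy [6]. The minimax regret is also a supremum of Shtarkov sums over trees of contexts [9], but to our knowledge this supremum has not been evaluated, even to its leading constant.

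For logistic regression, logarithmic regret and precise asymptotics are available in low dimension [3, 5]. In high dimension, the Gaussian mixture bound of Kakade and Ng [7] gives the right leading term when $B\ll\sqrt T$, but it is loose by a constant factor when $B$ is of order $\sqrt T$. Table 1 collects the dimension-free results.

| Experts | Method | Regret guarantee | Exactly minimax |
|---|---|---|---|
| Hilbert ball | Covering numbers [2] | $\tilde O(T^{2/3})$ | |
| | Barrier [15], square-root entropy [6] | $\tilde O(\sqrt T)$ | |
| | This paper, Sec. 3 | $T\ln(1+1/\sqrt T)$ | ✓ |
| Logistic | Gradient descent [20] | $B\sqrt T$ | |
| | Gaussian mixture [7] | $B\sqrt T/2$ | |
| | This paper, Sec. 7.1 | $T\ln\frac{2}{1+\exp(-B/\sqrt T)}$ | ✓ |
| Softmax, $K$ labels | Gradient descent [20] | $B\sqrt{2T}$ | |
| | This paper, Sec. 6 | $T\ln\frac{K}{1+(K-1)\exp\left(-B/\sqrt{(1-1/K)T}\right)}$ | ✓ |

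*Table 1: Dimension-free guarantees for logarithmic loss. Exactness holds whenever $\dim\mathcal H\ge T$.*

**Contributions.** We determine the minimax regret of these classes exactly, with algorithms that store a single parameter vector. The approach comes from the coin betting framework of Orabona and Pál [12]: bound the gambler's wealth from below by a potential, read the bet off the possible next values of the potential, identify the worst direction in the Hilbert space, and convert wealth into regret by duality. They use this plan for linear losses, where the worst direction is parallel to the past. We use it to compete with other gamblers, and we show that the worst direction is then a fresh orthogonal one.

## 2 Preliminaries

The Fenchel conjugate of $\Phi$ is $\Phi^*(u)=\sup_\theta\langle\theta,u\rangle-\Phi(\theta)$. We write $\Delta_K$ for the probability simplex in $\mathbb R^K$, $e_y$ for the basis vectors, and $\operatorname{Ent}(q)=-\sum_kq_k\ln q_k$.

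The softmax map is $\sigma_y(z)=e^{z_y}/\sum_ke^{z_k}$. A softmax expert is $u=(u^1,\dots,u^K)\in\mathcal H^K$, with $\|u\|^2=\sum_k\|u^k\|^2$. It predicts $\sigma(ux)$, where $ux=(\langle u^k,x\rangle)_k$. For $z\in\mathbb R^K$ we write $z\otimes x=(z_kx)_k$. We also use the unit vectors $\xi_y=(e_y-\mathbf 1/K)/\sqrt{1-1/K}$.

**Forecasting as betting.** A gambler starts with wealth $1$. In each round she spreads her wealth over the $K$ labels according to $p_t$, and the stake on the true label is multiplied by $K$. Thus $\operatorname{Wealth}_t=\prod_{s\le t}Kp_s(y_s)$. For $K=2$ this is a bet on a coin with signed fraction $p_t(1)-p_t(-1)$. With $f_{x,y}(u)=\ln(Kp_u(y\mid x))$, we have
$$\operatorname{Regret}_T(u)=\sum_{t=1}^Tf_{x_t,y_t}(u)-\ln\operatorname{Wealth}_T.\tag{1}$$

The lower bounds in Table 1 come from a familiar adversary. Our task is to show that no adversary does better.

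**Lemma 1 (Orthogonal Adversary).** *Let $\dim\mathcal H\ge T$ and $a=B/\sqrt T$. Then $\mathcal R_T\ge T\ln(2F(a))$ for a binary link, and $\mathcal R_T\ge T\ln(K\sigma_1(a\xi_1))$ for softmax experts.*

*Proof.* Present orthonormal vectors $x_t$, and always choose a label with $p_t(y_t)\le1/K$. Then $\operatorname{Wealth}_T\le1$. Compare with $u=a\sum_ty_tx_t$ in the binary case and $u=a\sum_t\xi_{y_t}\otimes x_t$ in the softmax case. Both have norm $B$. ∎

## 3 Warm-Up: From Betting to the Hilbert Ball Class

Put $g_t=y_tx_t$. Expert $u$ multiplies its wealth by $1+\langle u,g_t\rangle$, so it makes a constant vector-valued bet on a vector-valued coin. Our gambler also keeps a sum of past coins, but she first divides each coin by the factor by which it changed her wealth.

> **Algorithm 1** (Hilbert ball class)
>
> **Require:** numbers $n_t\ge1$. Set $\theta_0=0$. For $t=1,2,\dots$:
> 1. Set $w_t=\theta_{t-1}\big/\big(1+\sqrt{\|\theta_{t-1}\|^2+n_t}\big)$.
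> 2. Receive $x_t$ and predict $p_t(y)=(1+y\langle w_t,x_t\rangle)/2$.
> 3. Receive $y_t$ and set $\theta_t=\theta_{t-1}+g_t/(1+\langle w_t,g_t\rangle)$.

**Theorem 2 (Regret Bound for the Hilbert Ball).** *With $n_t=T-t+1$, Algorithm 1 satisfies, for all $\|u\|\le1$,*
$$\sum_{t=1}^T\frac{1+\langle u,g_t\rangle}{1+\langle w_t,g_t\rangle}\le T+\sqrt T\qquad\text{and}\qquad\operatorname{Regret}_T(u)\le T\ln\Big(1+\frac1{\sqrt T}\Big).$$
*Hence $\mathcal R_T=T\ln(1+1/\sqrt T)$ if $\dim\mathcal H\ge T$. With $n_t=t$, the regret is at most $2\sqrt T$ for all $T$ simultaneously.*

*Proof.* Let $M_t=1+\sqrt{\|\theta_{t-1}\|^2+n_t}$ and $c_t=1/(1+\langle w_t,g_t\rangle)$. These definitions give
$$\|\theta_{t-1}\|^2+n_t-1=M_t^2-2M_t,\qquad c_t\langle\theta_{t-1},g_t\rangle=M_t(1-c_t).$$
Therefore
$$\|\theta_t\|^2+n_t-1\le M_t^2-2M_t+2M_t(1-c_t)+c_t^2=(M_t-c_t)^2.$$
Also $0<c_t\le M_t$, because $M_t+\langle\theta_{t-1},g_t\rangle\ge1$. Taking square roots,
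$$c_t+\sqrt{\|\theta_t\|^2+n_t-1}\le1+\sqrt{\|\theta_{t-1}\|^2+n_t}.\tag{2}$$

For $n_t=T-t+1$, this telescopes to $\sum_tc_t+\|\theta_T\|\le T+\sqrt T$. The sum of ratios in the theorem equals $\sum_tc_t+\langle u,\theta_T\rangle$, which proves the first bound. The second follows from the AM–GM inequality, and Lemma 1 matches it.

For $n_t=t$, the right side of (2) is $2$ at $t=1$. For $t\ge2$, it is at most $1+\sqrt{\|\theta_{t-1}\|^2+t-2}+\sqrt t-\sqrt{t-2}$. Telescoping gives $\sum_tc_t+\|\theta_T\|\le T+\sqrt T+\sqrt{T-1}$, and we conclude as before. ∎

The square root in (2) is the minimax potential for linear losses, due to Abernethy et al. [1]. Their strategy needs bounded gradients. Adding $1$ to its denominator makes the same potential absorb the unbounded gradients $c_tg_t$ at no cost. On the simplex, a first-order method that tolerates such gradients is Soft-Bayes [13].

## 4 Designing a Forecaster: Log-Wealth Potentials

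The cancellation in Theorem 2 is special to the linear link. What carries over is the use of affine upper bounds on the experts' log-returns, which compress the past into one vector. Below, the experts are indexed by a subset $\mathcal D$ of a Hilbert space $\mathcal U$.

**Definition 3 (Log-Wealth Potentials).** *Functions $\Phi_0,\dots,\Phi_T:\mathcal U\to\mathbb R$ are **log-wealth potentials** if, for every $1\le t\le T$, $\theta\in\mathcal U$ and $\|x\|\le1$, there are pairs $(b_y,v_y)\in\mathbb R\times\mathcal U$, one for each label, such that*

*(a) $f_{x,y}(u)\le b_y+\langle v_y,u\rangle$ for all $u\in\mathcal D$;*

*(b) $\frac1K\sum_y\exp\big(b_y+\Phi_t(\theta+v_y)\big)\le\exp\Phi_{t-1}(\theta)$.*

The associated forecaster starts from $\theta_0=0$. In round $t$ it takes the pairs for $(t,\theta_{t-1},x_t)$ and uses
$$p_t(y)\propto\exp\big(b_y+\Phi_t(\theta_{t-1}+v_y)\big),\qquad\theta_t=\theta_{t-1}+v_{y_t}.\tag{3}$$
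For two labels, the betting fraction is the difference of the two weights divided by their sum, as in [12]. Condition (b) is a form of admissibility of a relaxation [14], and the affine bounds follow the primal-dual view of [17].

**Lemma 4 (From Wealth to Regret).** *The forecaster (3) satisfies $\operatorname{Regret}_T(u)\le\Phi_0(0)+\Phi_T^*(u)$ for all $u\in\mathcal D$.*

*Proof.* Let $b_t$ be the intercept for the label observed in round $t$. By (b),
$$\ln(Kp_t(y_t))\ge b_t+\Phi_t(\theta_t)-\Phi_{t-1}(\theta_{t-1}).$$
Hence $\ln\operatorname{Wealth}_T\ge\sum_tb_t+\Phi_T(\theta_T)-\Phi_0(0)$. By (a), $\sum_tf_{x_t,y_t}(u)\le\sum_tb_t+\langle\theta_T,u\rangle$. Substitute both bounds in (1). ∎

## 5 From Potentials to Binary Links

Let $I(z)=F'(z)^2/\big(F(z)(1-F(z))\big)$ be the Fisher information of the link.

**Definition 5 (Regular Link).** *A continuous link $F:[-B,B]\to[0,1]$ is **regular** if*

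*(a) $F$ has a continuous positive derivative on $(-B,B)$;*

*(b) $\ln F$ is concave on $[-B,B]$, and $F$ is concave on $[0,B]$;*

*(c) $(B^2-z^2)I(z)$ is nonincreasing on $[0,B)$.*

Condition (c) allows the Fisher information to blow up at the boundary, provided the curvature of the sphere compensates. The Hilbert ball class is the borderline case, since there $(1-z^2)I(z)=1$.

The next lemma is the main step. Its right side is the value that its left side takes when $x$ is a unit vector orthogonal to $\theta$. It plays the role of the extremal-direction lemmas of [10, 12].

**Lemma 6 (A Fresh Direction Is Worst).** *Let $F$ be regular. In any Hilbert space, for every $\theta$ and every $\|x\|\le1$,*
$$\sum_{y=\pm1}\ \max_{\|u\|\le B}F(y\langle u,x\rangle)\,e^{\langle\theta,u\rangle}\ \le\ \max_{0\le a\le B}2F(a)\,e^{\|\theta\|\sqrt{B^2-a^2}}.$$

The proof is in Appendix A. To turn the lemma into potentials, define
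$$\ell(z)=\ln(2F(z)),\qquad L(c)=\max_{|z|\le B}\{\ell(z)-cz\}.$$
Let $\gamma=\ell'(B/\sqrt T)$ for $T\ge2$, and $\gamma=0$ for $T=1$. We use
$$\Phi_t(\theta)=B\sqrt{\|\theta\|^2+(T-t)\gamma^2}+(T-t)L(\gamma).\tag{4}$$
This potential treats each remaining round as a step of length $\gamma$ in a fresh direction.

> **Algorithm 2** (Regular link)
>
> **Require:** $F$, $B$, $T$. Set $\theta_0=0$. For $t=1,\dots,T$:
> 1. Receive $x_t$. For $y=\pm1$, compute $G_y=\min_{c\in\mathbb R}\{L(c)+\Phi_t(\theta_{t-1}+cyx_t)\}$ and a minimizer $c_y$.
> 2. Predict $p_t(y)\propto e^{G_y}$.
> 3. Receive $y_t$ and set $\theta_t=\theta_{t-1}+c_{y_t}y_tx_t$.

**Theorem 7 (Minimax Regret for Regular Links).** *For a regular link, Algorithm 2 satisfies*
$$\operatorname{Regret}_T(u)\le T\ln\big(2F(B/\sqrt T)\big)\qquad\text{for all }\|u\|\le B.$$
*If $\dim\mathcal H\ge T$, this bound equals $\mathcal R_T$.*

The proof is in Appendix B. A round costs a constant number of vector operations and two scalar convex minimizations. Here and in the next section, the auxiliary minimizations are taken to be exact.

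## 6 From Potentials to Softmax Regression

Lemma 6 relies on there being only two labels. For softmax experts we use a quadratic potential and a different extremal argument. For $\eta>0$ and $m\in\mathbb R^K$, define
$$\ln h_y(m)=\min_{q\in\Delta_K}\Big\{\langle e_y-q,m\rangle+\frac\eta2\|e_y-q\|^2-\operatorname{Ent}(q)\Big\},\qquad S(m)=\sum_{y=1}^Kh_y(m).\tag{5}$$

> **Algorithm 3** (Softmax)
>
> **Require:** $\eta>0$. Set $\theta_0=0\in\mathcal H^K$. For $t=1,2,\dots$:
> 1. Receive $x_t$ and set $m=\eta\,\theta_{t-1}x_t$.
> 2. Predict $p_t(y)=h_y(m)/S(m)$.
> 3. Receive $y_t$ and set $\theta_t=\theta_{t-1}+(e_{y_t}-q)\otimes x_t$, where $q$ attains the minimum in (5) for $y_t$.

The update is an implicit gradient step [8]. The prediction resembles the normalized penalized likelihood predictor of [11]. The new ingredient is the exact worst case of the normalizer, which occurs when $x_t$ is orthogonal to the past.

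**Lemma 8 (Equal Scores Are Worst).** *For every $K\ge2$, $\eta>0$ and $m\in\mathbb R^K$, we have $S(m)\le S(0)$.*

**Theorem 9 (Minimax Regret for Softmax).** *For all $T$ and all $u\in\mathcal H^K$, Algorithm 3 satisfies*
$$\operatorname{Regret}_T(u)\le\frac{\|u\|^2}{2\eta}+T\ln S(0).$$
*Let $a=B/\sqrt T$ and $\eta=a/\|e_1-\sigma(a\xi_1)\|$. Then, for all $\|u\|\le B$,*
$$\operatorname{Regret}_T(u)\le T\ln\frac{K}{1+(K-1)\exp\big(-B/\sqrt{(1-1/K)T}\big)}.$$
*If $\dim\mathcal H\ge T$, this bound equals $\mathcal R_T$.*

Both results are proved in Appendix C.

## 7 Applications and Limits

The proofs for this section are in Appendix D.

### 7.1 Three Standard Links

**Corollary 10.** *Let $\dim\mathcal H\ge T$, and let $N$ be a standard normal variable. The minimax regret is*

- *$T\ln(1+B/\sqrt T)$ for the linear link, when $0<B\le1$;*
- *$T\ln\big(2/(1+e^{-B/\sqrt T})\big)$ for the logistic link, for every $B>0$;*
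- *$T\ln\big(2\Pr[N\le B/\sqrt T]\big)$ for the probit link, for every $B>0$.*

### 7.2 Unknown Horizon and Unknown Norm

For linear losses, adapting to the norm of the competitor multiplies the regret by the square root of a logarithm [18, 12]. A gambler can divide her endowment among several strategies, so here the cost is only additive.

**Corollary 11 (Parameter-Free Bound).** *For the Hilbert ball class, a single forecaster satisfies*
$$\operatorname{Regret}_T(u)\le\|u\|\sqrt T+2+3\ln(\sqrt T+2)\qquad\text{for all }T\ge1\text{ and }\|u\|\le1.$$

This forecaster is a countable mixture, and we make no claim about its running time.

### 7.3 Smaller Dimension and Larger Radius

**Theorem 12.**

*(a) For the Hilbert ball class in dimension $d$, we have $\mathcal R_T\ge\sqrt T-3\lceil T/d\rceil$.*

*(b) Let $F(z)$ be $(1+z)/2$ clipped to $[0,1]$. If $1<B\le3$ and $\dim\mathcal H>T$, then $\mathcal R_T\ge\lfloor((B-1)T/(2e))^{2/3}\rfloor$.*

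By (a), Algorithm 1 has the optimal leading constant as soon as $d/\sqrt T\to\infty$. By (b), log-concavity alone does not suffice in Theorem 7, and the rate $\sqrt T$ for the linear link ends exactly at radius $1$. The counting argument in (b) is in the spirit of the $T^{2/3}$ lower bound of [19].

## 8 Discussion of the Results

For regular links and for softmax, an adversary gains nothing by choosing contexts adaptively or by pushing the forecaster toward extreme probabilities. A fixed orthonormal sequence is already optimal, at every horizon.

Algorithm 1 chooses $w_t$ before seeing $x_t$, so improper prediction brings no advantage for the Hilbert ball class. Theorem 2 also holds for arbitrary vectors $g_t$ in the unit ball. If these are martingale differences, the gambler's expected wealth is $1$, and we obtain the dimension-free inequality
$$\mathbb E\max_{\|u\|\le1}\prod_{t=1}^T(1+\langle u,g_t\rangle)\le\Big(1+\frac1{\sqrt T}\Big)^T.$$
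Equality holds for orthonormal vectors with independent uniform signs.

We have not determined the exact value when $\dim\mathcal H<T$, or the value of the logistic game for proper forecasters. Non-Euclidean balls are a further open case, since Lemma 6 uses the geometry of the sphere.

## A Proof of Lemma 6

Write $s(z)=2F(z)-1$. We first show that two experts on the sphere are easiest to distinguish with a context that treats them symmetrically.

**Lemma 13.** *Let $F$ be regular, $\|u_+\|=\|u_-\|=B$ and $\|x\|\le1$. Put $P_\pm=F(\pm\langle u_\pm,x\rangle)$ and $r=\|u_+-u_-\|/2$. Then*
$$\sqrt{P_+P_-}-\sqrt{(1-P_+)(1-P_-)}\le s(r).$$

*Proof.* After enlarging the space, we may add to $x$ a component orthogonal to $u_\pm$ and assume $\|x\|=1$. Write $\pm\langle u_\pm,x\rangle=B\sin\varphi_\pm$ and $r=B\sin\varphi_0$, with all three angles in $[-\pi/2,\pi/2]$.

The angle between $u_+$ and $u_-$ is $2\varphi_0$. Their angles with $x$ are $\pi/2-\varphi_+$ and $\pi/2+\varphi_-$. The triangle inequality for angles gives $\varphi_++\varphi_-\le2\varphi_0$.

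The function $\psi(\varphi)=\arcsin s(B\sin\varphi)$ is odd and continuous on $[-\pi/2,\pi/2]$. In the interior, with $z=B\sin\varphi$,
$$\psi'(\varphi)=\sqrt{(B^2-z^2)I(z)}.$$
By Definition 5(c), this derivative is nonincreasing in $|\varphi|$. Among intervals of a given length, the centered one therefore has the largest integral of $\psi'$. Since $\psi'\ge0$,
$$\psi(\varphi_+)+\psi(\varphi_-)=\int_{-\varphi_-}^{\varphi_+}\psi'\le2\psi(\varphi_0).$$
This also holds if $\varphi_++\varphi_-<0$, because the integral is then nonpositive.

Finally, $P_\pm=\sin^2(\pi/4+\psi(\varphi_\pm)/2)$. The left side of the claim thus equals
$$\sin\frac{\psi(\varphi_+)+\psi(\varphi_-)}2\le\sin\psi(\varphi_0)=s(r).\qquad∎$$

*Proof of Lemma 6.* For $\theta=0$ the claim follows from the monotonicity of $F$. Let $\theta\ne0$, and let $a_0$ maximize $\ell(a)+\|\theta\|\sqrt{B^2-a^2}$ on $[0,B]$. The derivative of this function is positive at $0$. It tends to $-\infty$ at $B$, since $\ell'$ is nonincreasing. Hence $0<a_0<B$ and
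$$\ell'(a_0)=\Lambda a_0,\qquad\text{where }\Lambda=\frac{\|\theta\|}{\sqrt{B^2-a_0^2}}.$$
Set $w=\theta/\Lambda$, so that $\|w\|^2=B^2-a_0^2$.

Let $u_\pm$ attain the two maxima on the left side of the lemma. By adding components in a new direction orthogonal to $\theta$ and $x$, we may assume $\|u_\pm\|=B$. Define $P_\pm$ and $r$ as in Lemma 13, and let $a_\pm=\|u_\pm-w\|$. Expanding $a_\pm^2$ gives
$$\langle\theta,u_\pm\rangle=\|\theta\|\sqrt{B^2-a_0^2}-\tfrac\Lambda2(a_\pm^2-a_0^2).$$
The claim is therefore equivalent to
$$\frac{P_+}{D_+}+\frac{P_-}{D_-}\le1,\qquad\text{where }D_\pm=2F(a_0)\,e^{\Lambda(a_\pm^2-a_0^2)/2}.\tag{6}$$

Let $C=\Lambda F(a_0)$, so that $s'(a_0)=2Ca_0$. The tangent to $s$ at $a_0$ is $a\mapsto E+2Ca_0a$, with $E=s(a_0)-2Ca_0^2$. By concavity it lies above $s$ on $[0,B]$. Evaluating it at $0$ and at $r\le(a_++a_-)/2$, we get
$$E\ge0,\qquad E+Ca_0(a_++a_-)\ge s(r).$$
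Moreover, $e^z\ge1+z$ gives $D_\pm\ge1+E+Ca_0^2+Ca_\pm^2$.

Apply the Cauchy–Schwarz inequality to the vectors
$$\big(\sqrt{1-P_+},\sqrt E,\sqrt C\,a_0,\sqrt C\,a_+\big)\quad\text{and}\quad\big(\sqrt{1-P_-},\sqrt E,\sqrt C\,a_-,\sqrt C\,a_0\big).$$
Their squared norms are at most $D_+-P_+$ and $D_--P_-$. Together with Lemma 13, this yields
$$\sqrt{(D_+-P_+)(D_--P_-)}\ge\sqrt{(1-P_+)(1-P_-)}+s(r)\ge\sqrt{P_+P_-}.$$
Squaring gives $D_+D_-\ge P_+D_-+P_-D_+$, which is (6). ∎

The passage from Lemma 13 to (6) is a version of Helstrom's bound for testing two hypotheses with unequal priors [4].

## B Proof of Theorem 7

The function $L$ is finite and convex. Taking $z=\pm B/2$ in its definition shows that $L(c)\to\infty$ as $|c|\to\infty$. Since $\Phi_t$ is continuous and bounded below, the minimizers in Algorithm 2 exist.

The algorithm is the forecaster (3) with $b_y=L(c_y)$ and $v_y=c_yyx$, where $\mathcal D$ is the ball of radius $B$. Condition (a) of Definition 3 holds by the definition of $L$.

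For condition (b), work in $\mathcal H\oplus\mathbb R$. Put $\bar\theta=(\theta,\gamma\sqrt{T-t})$ and identify $x$ with $(x,0)$. Then
$$\begin{aligned}G_y-(T-t)L(\gamma)&=\min_c\max_{\|u\|\le B}\big\{L(c)+cy\langle u,x\rangle+\langle\bar\theta,u\rangle\big\}\\&=\max_{\|u\|\le B}\big\{\ell(y\langle u,x\rangle)+\langle\bar\theta,u\rangle\big\}.\end{aligned}$$
The minimax theorem applies because the expression is convex in $c$ and affine in $u$, and $u$ can be restricted to a compact ball in the span of $\bar\theta$ and $x$. We also used $\inf_c\{L(c)+cz\}=\ell(z)$ for $|z|\le B$, which holds since $\ell$ is concave and upper semicontinuous.

Lemma 6, the bound $\ell(a)\le L(\gamma)+\gamma a$, and the Cauchy–Schwarz inequality now give
$$\begin{aligned}\ln\frac{e^{G_1}+e^{G_{-1}}}2&\le(T-t)L(\gamma)+\max_{0\le a\le B}\big\{\ell(a)+\|\bar\theta\|\sqrt{B^2-a^2}\big\}\\&\le(T-t+1)L(\gamma)+B\sqrt{\|\bar\theta\|^2+\gamma^2}=\Phi_{t-1}(\theta).\end{aligned}$$
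So the functions (4) are log-wealth potentials.

Since $\Phi_T=B\|\cdot\|$, its conjugate vanishes on $\mathcal D$. The choice of $\gamma$ gives $L(\gamma)=\ell(B/\sqrt T)-\gamma B/\sqrt T$, and hence $\Phi_0(0)=T\ell(B/\sqrt T)$. Lemmas 4 and 1 complete the proof. ∎

## C Proofs of Lemma 8 and Theorem 9

### C.1 Proof of Lemma 8

We show that $\langle\nabla S(m),m\rangle\le0$ for every $m$. Then $S$ is nonincreasing along every ray from the origin.

**Step 1: reduction to pairs of labels.** Let
$$A(m)=\max_{q\in\Delta_K}\Big\{\langle q,m\rangle+\operatorname{Ent}(q)-\frac\eta2\|q\|^2\Big\}.$$
The maximizer $q(m)=\nabla A(m)$ is unique and has positive coordinates. It satisfies
$$\ln q_k(m)+\eta q_k(m)=m_k-\nu(m)\tag{7}$$
for a scalar $\nu(m)$. By the implicit function theorem, $q$ and $\nu$ are smooth.

Expanding the square in (5) gives $\ln h_i(m)=m_i+\eta/2-A(m+\eta e_i)$. With $J_{ij}=h_i(m)\,q_j(m+\eta e_i)$, it follows that
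$$\langle\nabla S(m),m\rangle=\sum_{i,j}J_{ij}(m_i-m_j)=\sum_{i<j}(J_{ij}-J_{ji})(m_i-m_j).$$
It suffices to prove $J_{ij}\le J_{ji}$ whenever $i\ne j$ and $\tau:=(m_i-m_j)/2\ge0$.

**Step 2: restriction to a line.** Let $m(\delta)$ agree with $m$ outside $\{i,j\}$, and let its $i$th and $j$th coordinates be $(m_i+m_j+\eta)/2+\delta$ and $(m_i+m_j+\eta)/2-\delta$. Then
$$m+\eta e_i=m(\tau+\eta/2),\qquad m+\eta e_j=m(\tau-\eta/2).$$
Regard $A$, $\nu$ and $q$ as functions of $\delta$, and write $P(\delta)=q_i$. By symmetry, $q_j=P(-\delta)$, while $\nu$ and the other coordinates of $q$ are even. Also $A'(\delta)=P(\delta)-P(-\delta)$.

By (7),
$$\begin{aligned}\ln J_{ij}&=m_i+m_j+\tfrac\eta2-(A+\nu)(\tau+\tfrac\eta2)-\eta P(-\tau-\tfrac\eta2),\\\ln J_{ji}&=m_i+m_j+\tfrac\eta2-(A+\nu)(\tau-\tfrac\eta2)-\eta P(\tau-\tfrac\eta2).\end{aligned}$$
Put $D(r)=P(r+\tau)-P(r-\tau)$. Integrating $A'$ shows that $A(\tau+\frac\eta2)-A(\tau-\frac\eta2)=\int_{-\eta/2}^{\eta/2}D$. Therefore
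$$\ln\frac{J_{ji}}{J_{ij}}=\Big[\nu(\tau+\tfrac\eta2)-\nu(\tau-\tfrac\eta2)\Big]+\int_{-\eta/2}^{\eta/2}\big(D(r)-D(-\tfrac\eta2)\big)\,dr.\tag{8}$$
We show that both terms are nonnegative.

**Step 3: derivatives along the line.** Let $\omega_k=q_k/(1+\eta q_k)$, $W=\sum_k\omega_k$ and $\chi_k=(1+\eta q_k)^{-2}$. Let $\zeta_i=1$, $\zeta_j=-1$, and $\zeta_k=0$ otherwise. Differentiating (7) and using $\sum_kq_k'=0$, we find
$$q_k'=\omega_k(\zeta_k-\rho),\qquad\rho:=\nu'=\frac{\omega_i-\omega_j}W.$$
Since $\rho$ has the sign of $\delta$, the even function $\nu$ is nondecreasing in $|\delta|$. The first term of (8) is thus nonnegative. Also,
$$P'(\delta)-P'(-\delta)=\frac{(\omega_i-\omega_j)(W-\omega_i-\omega_j)}W\ge0\qquad\text{for }\delta\ge0.\tag{9}$$

A second differentiation gives $q_k''=\chi_k\omega_k(\zeta_k-\rho)^2-\omega_k\rho'$. Eliminating $\rho'$ through $\sum_kq_k''=0$,
$$P''=\frac{\omega_i}W\sum_k\omega_k\Big[\chi_i(1-\rho)^2-\chi_k(\zeta_k-\rho)^2\Big].$$
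Suppose $\delta\le0$, so that $q_i\le q_j$ and $-1\le\rho\le0$. The bracket vanishes for $k=i$. It is nonnegative for $k=j$, because $\chi_j\le\chi_i$ and $(1+\rho)^2\le(1-\rho)^2$. For every other $k$, the bounds $W\ge\omega_j$ and $\omega_j\le1/\eta$ give
$$\chi_k\rho^2\le(1-\omega_i/\omega_j)^2\le(1-\eta\omega_i)^2=\chi_i\le\chi_i(1-\rho)^2.$$
Hence $P''\ge0$ on $(-\infty,0]$.

**Step 4: comparison of intervals.** Write $P'=V_1+V_2$, where $V_1(\delta)=P'(-|\delta|)$. By Step 3, $V_1$ is even and nonincreasing in $|\delta|$. By (9), $V_2$ is nonnegative, and it vanishes for $\delta\le0$.

Fix $|r|\le\eta/2$. The numbers $D(r)$ and $D(-\eta/2)$ are the integrals of $P'$ over intervals of length $2\tau$ centered at $r$ and at $-\eta/2$. The first center is at least as close to zero, so the first interval has at least as large an integral of $V_1$.

The positive part of the second interval is empty if $\tau\le\eta/2$. Otherwise it is $(0,\tau-\eta/2]$, which is contained in $[r-\tau,r+\tau]$. So the first interval also has at least as large an integral of $V_2$. Thus $D(r)\ge D(-\eta/2)$, and (8) is nonnegative. ∎

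### C.2 Proof of Theorem 9

Take $\mathcal D=\mathcal H^K$ and $\Phi_t(\theta)=\frac\eta2\|\theta\|^2-t\ln S(0)$. The Gibbs variational formula states that
$$\ln\sigma_y(z)\le\langle e_y-q,z\rangle-\operatorname{Ent}(q)\qquad\text{for all }q\in\Delta_K,\tag{10}$$
with equality at $q=\sigma(z)$.

Given $\theta$ and $x$, let $m=\eta\,\theta x$, and let $q^y$ attain the minimum in (5). Choose
$$v_y=(e_y-q^y)\otimes x,\qquad b_y=\ln K-\operatorname{Ent}(q^y)+\tfrac\eta2(1-\|x\|^2)\|e_y-q^y\|^2.$$
Condition (a) of Definition 3 follows from (10). Expanding the square shows that
$$b_y+\tfrac\eta2\|\theta+v_y\|^2=\tfrac\eta2\|\theta\|^2+\ln(Kh_y(m)).$$
Hence the forecaster (3) is Algorithm 3, and condition (b) is Lemma 8. Lemma 4 gives the first bound.

For the second bound, let $q=\sigma(a\xi_1)$ and $\gamma=\|e_1-q\|$, so that $\eta=a/\gamma$. Since $q_2=\dots=q_K$, we have $e_1-q=\gamma\xi_1$. Using this $q$ in (5), and then the equality case of (10),
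$$\frac{a^2}{2\eta}+\ln h_1(0)\le a\gamma-\operatorname{Ent}(q)=\ln\sigma_1(a\xi_1).$$
As $S(0)=Kh_1(0)$ and $B^2=Ta^2$, the regret is at most $T\ln(K\sigma_1(a\xi_1))$. This is the stated expression, and Lemma 1 matches it. ∎

## D Proofs for Section 7

### D.1 Proof of Corollary 10

All three links satisfy (a) and (b) of Definition 5, so we check (c).

For the linear link, $I(z)=1/(1-z^2)$. Then $(B^2-z^2)I(z)=1-(1-B^2)/(1-z^2)$, which is nonincreasing on $[0,B)$ when $B\le1$.

For the logistic link, $I=F(1-F)$ decreases on $[0,\infty)$.

For the probit link, let $\lambda=F'/(1-F)$. We have $\lambda'\le1$, because $1-\lambda'(z)$ is the variance of $N$ conditioned on $N>z$ (see [16]). Hence $(\ln I)'(z)=-2z+\lambda(z)-\lambda(-z)\le0$ for $z\ge0$.

Theorem 7 applies in each case. ∎

### D.2 Proof of Corollary 11

For all integers $1\le j\le m$, give the endowment $1/(m^2(m+1))$ to a copy of Algorithm 2 with the linear link, radius $j/m$ and horizon $m^2$. After its horizon, a copy predicts uniformly. The endowments sum to $1$. The forecaster predicts the wealth-weighted average of the copies, so its wealth is the sum of theirs.

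Against experts of norm at most $j/m$, copy $(j,m)$ has regret at most $m^2\ln(1+j/m^2)\le j$. This also holds at every time $T\le m^2$, since appending rounds with $x_t=0$ changes neither its wealth nor the experts' wealth.

Take $m=\lceil\sqrt T\rceil$ and $j=\max\{1,\lceil m\|u\|\rceil\}\le\|u\|\sqrt T+2$. The regret of the mixture is at most $j+\ln(m^2(m+1))$, which gives the claim. ∎

### D.3 Proof of Theorem 12

(a) Let $n=\lceil T/d\rceil$. Since $\mathcal R_T\ge0$, we may assume $n\le\sqrt T/2$. Let $x_t$ cycle through an orthonormal basis, and draw independent uniform labels. Every forecaster has $\mathbb E\operatorname{Wealth}_T=1$, so $\mathbb E\ln\operatorname{Wealth}_T\le0$.

Put $Z=\sum_ty_tx_t$ and $u=Z/\max\{\|Z\|,\sqrt T\}$. Each basis vector is used at most $n$ times. Therefore
$$|\langle u,x_t\rangle|\le\tfrac12,\qquad\sum_t\langle u,x_t\rangle^2\le n,\qquad\mathbb E\|Z\|^2=T,\qquad\operatorname{Var}\|Z\|^2\le2nT.$$
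Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_t\ln(1+y_t\langle u,x_t\rangle)\ge\langle u,Z\rangle-n\ge\sqrt T-\frac{\big|\|Z\|^2-T\big|}{\sqrt T}-n.$$
The expected regret is thus at least $\sqrt T-\sqrt{2n}-n\ge\sqrt T-3n$.

(b) Let $k$ be the claimed bound, and assume $k\ge1$. Note that $k\le T$. Take orthonormal vectors $o_0,\dots,o_T$, and present
$$x_t=-o_0/\sqrt B+\sqrt{1-1/B}\;o_t.$$
For a set $Q$ of $k$ rounds, the expert
$$u=\sqrt B\,o_0+\sqrt{(B^2-B)/k}\;\sum_{t\in Q}o_t$$
has norm $B$. It gives the label $+1$ probability $(B-1)/(2\sqrt k)$ in the rounds of $Q$, and probability $0$ in all other rounds.

Among the $\binom Tk$ label sequences with exactly $k$ positive labels, the forecaster gives some sequence probability at most $1/\binom Tk\le(k/T)^k$. On that sequence, its regret against the corresponding expert is at least
$$k\ln\frac{(B-1)T}{2k^{3/2}}\ge k.\qquad∎$$
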